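# Rod Locking: The Critical Step Size and the Valley Limits of Rod Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

How sharp can a minimum be and still attract Rod Flow? Regis and Chewi (2026a) proposed this ODE as a model of gradient descent (GD) at the edge of stability. They showed in one dimension that it shares GD's critical step size $2/S$, where $S$ is the sharpness. In higher dimensions, the flattest direction matters too. We prove three results.

(1) At a nondegenerate minimum with extreme Hessian eigenvalues $s\le S$, the critical step size is
$$\frac{2}{\min\{S,\ s+\sqrt{s(S+3s)}\}},$$
which is about $2/\sqrt{sS}$ when $S\gg s$. Below it, an open set of rods converges to the minimum while staying nearby. Above it, apart from finitely many step sizes, only a null set does.

(2) In a valley of slope $\epsilon\to0$, a short rod that starts near the valley floor and below the edge follows gradient flow over times of order $1/\epsilon$, whatever sharpness it meets.

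(3) The more recent descent–ascent rod flow, with a floor $\delta_{\min}\le\epsilon$ on its half-length, converges in such a valley to Central Flow if and only if $\epsilon\log(1/\delta_{\min})\to0$. Here we assume a nondegenerate path that reaches the edge transversally, a simple top eigenvalue, and a short initial rod not orthogonal to its eigenvector.

## 1 Introduction

Gradient descent with step size $\eta$ is unstable at minima whose sharpness exceeds $2/\eta$. In neural network training, the sharpness typically climbs to this value and then stays near it (Cohen et al., 2021). Gradient flow has no such threshold. A first test of any better continuous-time model is therefore which minima it can reach.

Rod Flow (Regis and Chewi, 2026a) replaces two consecutive iterates by a segment and evolves its center and its extent. Its authors analyze a rod sliding down a linear loss, and a rod resting in a one-dimensional quadratic well. The second example gives the threshold $2/\eta$. In training, the two situations occur together: the rod moves along one direction while the loss is sharp along another. At what sharpness does a *moving* rod become unstable?

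The answer is governed by an effect we call **rod locking**. A moving rod points along its direction of travel, so its endpoints barely sample the curvature across that direction. A small tilt is amplified only through the *product* of the curvature along the rod and the curvature across it. The quantity that must reach $2/\eta$ is then roughly their geometric mean. On a quadratic with condition number $10^4$, Rod Flow still converges from an open set of starting points when $\eta S=197$. GD diverges from almost every point once $\eta S>2$.

### 1.1 Contributions

- A nonlinear locking criterion, and an example in which no order of backward error analysis removes the effect (Section 4).
- The critical step size of Rod Flow at every nondegenerate minimum of a smooth loss, with a matching converse for all but finitely many step sizes (Section 5.1).
- A proof that Rod Flow, started below the edge in a gently sloping valley, follows gradient flow through the edge (Section 5.2).
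- A necessary and sufficient condition on the floor for the descent–ascent rod flow to converge to Central Flow in such a valley, for a simple top eigenvalue and transversal entry (Section 6).

## 2 Related Work

**Edge of stability.** Damian et al. (2023) explained the observations of Cohen et al. (2021) by self-stabilization: oscillations push the iterates toward lower sharpness. Cohen et al. (2025) built Central Flow on this mechanism. Berthier (2026) derived Central Flow by the method of multiple scales, in the valley setting that we adopt. Triggiano (2026) proved averaging principles leading to it, for a stochastic model and for GD on losses with a fixed unstable direction.

**Rod flows.** The failure of Rod Flow at the onset of the edge of stability is known from experiments. Marion (2026) found that it keeps sharpening like gradient flow, and proposed Edge Flow instead. The closest work to ours is Regis and Chewi (2026b). They observe that the rod stays aligned with the mean gradient, and they trace this to the mean-gradient term in the extent equation. They replace the model by descent–ascent on the edge coupling of Litman (2026), add a floor as Marion does, and argue from time scales that the new flow averages to Central Flow. The observation and its diagnosis belong to these papers. To our knowledge, the critical step size has not been determined before, and neither valley limit has been proved.

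**Dynamical systems.** We use several standard ideas: avoidance of unstable equilibria (Lee et al., 2019), avoidance of thin sets by flows (Aizenman, 1978), and Lyapunov and Łojasiewicz arguments for perturbed gradient systems (Benaïm, 1999; Huang and Takáč, 2001). The overshoot in Section 6 is a form of delayed loss of stability (Neishtadt, 1987).

## 3 Rod Flow

### 3.1 Setup and Notation

Let $L:\mathbb R^p\to\mathbb R$ be $C^\infty$, with $p\ge2$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. Positive constants $c,C$ may change from line to line.

The state is a center $\bar w$ and an extent $\Sigma\succeq0$. If $(\lambda,v)$ is a top eigenpair of $\Sigma$ with $|v|=1$, set $\delta=\sqrt\lambda\,v$ and $\Pi(\Sigma)=\delta\delta^\top$. The time $t$ counts GD steps. Put $\ell=\frac\eta2L$ and $\tau=2t$, and let primes denote $d/d\tau$. With subscripts $\pm$ for evaluation at $\bar w\pm\delta$, define
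$$m=\frac{\nabla\ell_++\nabla\ell_-}2,\qquad n=\frac{\nabla\ell_+-\nabla\ell_-}2,\qquad \bar K=\frac{\nabla^2\ell_++\nabla^2\ell_-}2 .$$
Then $n=\tilde K\delta$, where $\tilde K=\frac12\int_{-1}^1\nabla^2\ell(\bar w+r\delta)\,dr$. The equations of Regis and Chewi (2026a) become
$$\bar w'=-(I+\bar K)m,\qquad \Sigma'=mm^\top+nn^\top-\Sigma. \tag{1}$$
The *rod of* $w_0$ is the state formed by $w_0$ and the next GD iterate: $\delta=-\nabla\ell(w_0)$, $\bar w=w_0+\delta$ and $\Sigma=\delta\delta^\top$.

### 3.2 Solutions

Call a state *regular* if the top eigenvalue of $\Sigma$ is simple. Equation (1) is even in $\delta$, so it is smooth near regular states. At other states, we allow any convex combination of the velocities given by the possible choices of $\delta$. Solutions then exist and continue while bounded (Filippov, 1988), and they are unique while regular. Our differential inequalities at non-regular states hold for every choice of $\delta$, and hence for these combinations.

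## 4 Rod Locking

### 4.1 A Motivating Example

Add the linear and quadratic examples together:
$$L(x,y)=\tfrac12Sx^2-\beta y,\qquad S>0,\quad\beta\ne0 .$$
GD multiplies $x$ by $1-\eta S$ at each step. For the rod, $m=\frac\eta2(S\bar x,-\beta)$ and $n=\frac\eta2(S\delta_x,0)$. Nothing depends on $\bar y$, so we drop that coordinate. The *traveling rod*, with $\bar x=0$ and $\Sigma=\operatorname{diag}(0,\eta^2\beta^2/4)$, is then an equilibrium.

The term $nn^\top$ vanishes to second order there. The Jacobian is therefore block triangular, and its eigenvalues in the time $t$ are
$$-\eta S-\tfrac12\eta^2S^2,\quad -2,\quad -2,\quad -2 .$$
The traveling rod is stable at every sharpness.

### 4.2 Can Backward Error Analysis Help?

Rod Flow is derived from a recurrence $z_{t+1}-z_t=V(z_t)$, where $V=2(-m,\ mm^\top+nn^\top-\Sigma)$. It keeps only part of the modified field $V-\frac12\nabla V\cdot V+\cdots$. Keeping more does not restore the threshold.

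**Proposition 4.1.** *In the example above, the traveling rod is exponentially stable for every truncation of the modified field and every $S>0$.*

*Proof.* The $j$-th term is a linear combination of elementary differentials of $V$ (Hairer et al., 2006, Chapter IX). All except $(\nabla V)^{j-1}V$ contain at least two undifferentiated factors $V$, so they vanish to second order at an equilibrium. The linear case shows that $(\nabla V)^{j-1}V$ has coefficient $(-1)^{j+1}/j$. The eigenvalues of $\nabla V$ are $-\mu$ with $\mu\in\{\eta S,2\}$. After $N$ terms they become $-\sum_{j\le N}\mu^j/j<0$. ∎

### 4.3 The Locking Lemma

Now let $\ell$ have curvature $a\ge0$ along the rod and $b$ across it. Set
$$\alpha=a+a^2,\qquad\gamma=1-2\alpha .$$
The gradient decays at rate $\alpha$, so an extent driven by it decays at rate $2\alpha$. The off-diagonal entry of $\Sigma$ decays at rate $1-ab$. This suggests that the rod straightens when $\gamma>ab$, which we now prove.

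**Lemma 4.2 (Locking).** *Let $0\le a\le b$ satisfy $\gamma>ab$, and let $\omega'=1-(\gamma-a^2)\omega$ with $\omega(0)>0$. There are $r_0,\theta_0>0$, depending only on $a,b,p,\omega(0)$, with the following property. Suppose that along a solution of (1) on $[0,\tau_*]$, a nonvanishing absolutely continuous vector $g$ satisfies*
$$|m-g|+|g'+\alpha g|+|\tilde Kg-ag|\le\theta_0|g|,\qquad\|\tilde K\|\le b+\theta_0 .$$
*Put $\hat g=g/|g|$ and $E=\Sigma/|g|^2-\omega\hat g\hat g^\top$. If $|E(0)|\le r_0$, then $|E|\le r_0$ throughout.*

*Proof.* Since $\gamma>a^2$, the function $\omega$ stays in a compact subinterval of $(0,\infty)$. Hence $X=\Sigma/|g|^2$ is regular while $E$ is small. The hypotheses give $\hat g'=O(\theta_0)$ and
$$X'=\hat g\hat g^\top+\tilde K\Pi(X)\tilde K-\gamma X+O(\theta_0).$$
Let $Q=I-\hat g\hat g^\top$, and write
$$E_0=E-QEQ=\beta\hat g\hat g^\top+\hat g\xi^\top+\xi\hat g^\top,\qquad\xi\perp\hat g .$$
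First-order eigenvector perturbation gives $\Pi(X)=\omega\hat g\hat g^\top+E_0+O(|E|^2)$.

At a cost of $O(\theta_0)$, replace $\tilde K$ by $\hat K=a\hat g\hat g^\top+Q\tilde KQ$. The equation for $\omega$ cancels the terms of order zero, leaving
$$E'=\hat KE_0\hat K-\gamma E+O(|E|^2+\theta_0).$$
The three summands of $E_0$ are mutually orthogonal, as are their images, and each contains a factor $\hat g$. So $|\hat KE_0\hat K|\le a(b+\theta_0)|E|$, and
$$|E|'\le-(\gamma-ab)|E|+C(|E|^2+\theta_0).$$
Choose $r_0$, and then $\theta_0$, so that the right side is negative at $|E|=r_0$. ∎

## 5 Theoretical Analysis

### 5.1 Minima

**Theorem 5.1 (Critical step size).** *Let $w^*$ be a critical point of $L$ whose Hessian has smallest eigenvalue $s>0$ and largest eigenvalue $S$. Define*
$$\eta_{\rm rod}=\frac2{\min\{S,\ s+\sqrt{s(S+3s)}\}}.$$

*(a) Let $\eta<\eta_{\rm rod}$. Every neighborhood $\mathcal U$ of $(w^*,0)$ contains an open set of states from which all solutions stay in $\mathcal U$ and converge to $(w^*,0)$. This set contains the rods of a nonempty open set of points $w_0$.*

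*(b) For all but finitely many $\eta>\eta_{\rm rod}$, there is a neighborhood $\mathcal U$ of $(w^*,0)$ such that, from Lebesgue-almost every state, no solution stays in $\mathcal U$ and converges to $(w^*,0)$. If $L$ is quadratic, $\mathcal U$ can be the whole state space.*

*Part (a) also holds if $w^*$ lies on a manifold of critical points with Hessian positive definite on the normal spaces. Then $s$ is the smallest positive eigenvalue, and the limit is $(w_\infty,0)$ for some $w_\infty$ on the manifold.*

The thresholds of GD and Rod Flow differ exactly when
$$\frac Ss>\frac{3+\sqrt{17}}2\approx3.56 ,$$
and their ratio grows like $\sqrt{S/s}$. On a quadratic with $2/S<\eta<\eta_{\rm rod}$, GD diverges from almost every one of the points $w_0$ in (a).

With $a=\eta s/2$ and $b=\eta S/2$, the locking condition $\gamma>ab$ is equivalent to $a+\sqrt{a(b+3a)}<1$. Thus
$$\begin{aligned}\eta<\eta_{\rm rod}&\iff b<1\ \text{ or }\ \gamma>ab,\\ \eta>\eta_{\rm rod}&\iff b>1\ \text{ and }\ \gamma<ab.\end{aligned} \tag{2}$$

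Part (a) is proved in Appendix A. Part (b) must exclude every other way of approaching the minimum, and the flow cannot be linearized there because $\Pi$ is not differentiable at $0$. The key observation is that
$$\Pi=\nabla\left(\tfrac12\lambda_{\max}^2\right).$$
In a metric built from the Hessian, this makes the extent equation a gradient ascent to leading order. It follows that a converging rod has a limiting shape. We then exhibit one perturbation that destabilizes every possible limiting shape. The proof is in Appendix B.

### 5.2 Valleys

To model progressive sharpening, fix $\eta$ and let
$$L=f+\epsilon h,\qquad\epsilon\to0 .$$
The valley floor $\mathcal M$ is an embedded manifold of critical points of $f$, with $\nabla^2f$ positive definite on its normal spaces. For $y\in\mathcal M$, put $S(y)=\lambda_{\max}(\nabla^2f(y))$. We write $\operatorname{grad}$ for the gradient on $\mathcal M$, and dots for derivatives in the slow time $\sigma=\epsilon\eta t$.

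**Theorem 5.2 (Gradient flow limit).** *Let $y_{\rm GF}:[0,\sigma_*]\to\mathcal M$ be a nonconstant solution of $\dot y=-\operatorname{grad}h$, starting at $y_0$ with $S(y_0)<2/\eta$. Fix $C_0$. There is $C$ such that, for small $\epsilon$, every solution of (1) with $|\bar w(0)-y_0|+\operatorname{tr}\Sigma(0)\le C_0\epsilon$ satisfies*
$$|\bar w(t)-y_{\rm GF}(\epsilon\eta t)|\le C\epsilon\qquad\text{for }0\le\epsilon\eta t\le\sigma_* .$$

The sharpness is restricted only at the starting point, and the initial orientation is arbitrary. Even a rod placed along the top eigenvector turns into the direction of travel and locks there. The proof is in Appendix C.2.

## 6 Comparison with Central Flow

### 6.1 Central Flow and the Descent–Ascent Rod

On the valley floor, Central Flow is gradient flow constrained to $\{S\le2/\eta\}$:
$$\dot y=-\operatorname{grad}h-\nu\operatorname{grad}S,\qquad\nu\ge0,\qquad S\le2/\eta,\qquad\nu\,(2/\eta-S)=0. \tag{3}$$
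By Theorem 5.2, this is not the limit of (1) when gradient flow crosses the edge from below.

The descent–ascent rod flow of Regis and Chewi (2026b) evolves $\delta$ directly, without forcing by $m$:
$$\bar w'=-m,\qquad\delta'=n-\delta+\iota\delta. \tag{4}$$
The last term is our formalization of their floor: $\iota\ge0$ is the least rate that keeps $|\delta|\ge\delta_{\min}$. In particular, $\iota=0$ above the floor.

### 6.2 Connection Between the Flows

**Theorem 6.1 (Central Flow limit).** *Let $y_{\rm CF}:[0,\sigma_*]\to\mathcal M$ be a Lipschitz solution of (3) with bounded $\nu$, starting at $y_0$ with $S(y_0)<2/\eta$. Along this path, assume that the top eigenvalue of $\nabla^2f$ is simple, with unit eigenvector $\hat e$, and that $\operatorname{grad}S\neq0$ wherever $S=2/\eta$. Fix $C_0$ and let $0<\delta_{\min}\le\epsilon$. Start (4) with*
$$|\bar w-y_0|\le C_0\epsilon,\qquad\delta_{\min}\le|\delta|\le C_0\epsilon,\qquad|\delta\cdot\hat e(y_0)|\ge|\delta|/C_0 .$$
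*Put $\kappa=\sqrt{\epsilon\log(1/\delta_{\min})}$. There are $c,C,\kappa_0>0$ such that the following hold for small $\epsilon$, uniformly in $\delta_{\min}$.*

*(a) If $\kappa\le\kappa_0$, then for $0\le\epsilon\eta t\le\sigma_*$,*
$$|\bar w(t)-y_{\rm CF}(\epsilon\eta t)|\le C\sqrt\kappa,\qquad\lambda_{\max}(\nabla^2L(\bar w(t)))\le2/\eta+C\kappa .$$

*(b) Suppose the path first reaches the edge at $\sigma_1<\sigma_*$, with $\operatorname{grad}S\cdot\operatorname{grad}h<0$ there. Then at some time in the same interval,*
$$\lambda_{\max}(\nabla^2L(\bar w(t)))\ge2/\eta+c\min\{\kappa,1\}.$$

*Under the hypothesis of (b), the center therefore converges uniformly to Central Flow as $\epsilon\to0$ if and only if $\kappa\to0$. In that case the peak overshoot has exact order $\kappa$.*

The valley may be curved, the top eigenvector may rotate, and the path may enter and leave the edge repeatedly. The proof, in Appendix C.3, bounds the bursts at the onset directly and does not assume a steady state.

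## 7 Conclusion

A moving rod feels a sharp direction only through its product with the curvature along the rod. This determines the critical step size of Rod Flow at a nondegenerate minimum, and it makes gradient flow the valley limit of a rod started below the edge. Under the assumptions of Theorem 6.1, the descent–ascent rod has Central Flow as its limit exactly when its floor is subexponential in $1/\epsilon$.

**Limitations.** Theorem 5.1(b) excludes finitely many step sizes and does not cover manifolds of minima. Its null set is measured in the full state space, so it does not decide the fate of exactly rank-one initial states. Theorem 5.1(a) does not estimate the size of the basin. Theorem 6.1 needs a simple top eigenvalue, and we do not claim that the rate $\sqrt\kappa$ is optimal. Both valley theorems concern the ODEs and make no claim about the GD iterates.

**Future outlook.** Central Flow uses a covariance of higher rank when several eigenvalues reach the edge. It would be interesting to know when the single rotating rod of (4) reproduces that covariance on average.

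## A Convergence Below the Critical Step Size

We prove Theorem 5.1(a) for a manifold of minima, which may be a single point. Put
$$K=\nabla^2\ell(w^*),\qquad A=K+K^2,\qquad g=\nabla\ell(\bar w),\qquad T=\operatorname{tr}\Sigma .$$
Fix a small $\varrho$, and work while $|\bar w-w^*|\le\varrho$ and $T\le\varrho$. The odd terms cancel in the Taylor expansions, so $m=g+O(T)$ and $\bar K,\tilde K=K+O(\varrho)$. Hence
$$g'=-Ag+O(\varrho|g|+T),\qquad|\bar w'|\le C(|g|+T). \tag{5}$$
If $y$ is the nearest minimum, then $g=K(\bar w-y)+O(\varrho|\bar w-y|)$ and $|g|\ge c|\bar w-y|$. The component of $g$ in $\ker K$ is therefore $O(\varrho|g|)$.

It suffices to bound $|g|+T$ by $Ce^{-c\tau}$ times its initial value. By (5), solutions that start close enough to $(w^*,0)$ then stay close and converge. By (2), there are two cases.

**Case 1: $b<1$.** We have
$$|g|'\le-\tfrac\alpha2|g|+C_1T,\qquad T'\le-(1-b^2)T+C\varrho(|g|+T).$$
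So $|g|+2C_1T/(1-b^2)$ decays exponentially from every nearby state.

**Case 2: $\gamma>ab$.** Here $a<1$. Take $\omega(0)=(1-a)^{-2}$ in Lemma 4.2, and set $C_2=\sup\omega+\sqrt p\,r_0+1$. Work also while $T\le C_2|g|^2$. Then $g'=-Ag+O(\varrho|g|)$, so $g$ cannot vanish.

Let $\psi|g|$ be the norm of the projection of $g$ on the eigenspaces of $K$ above $a$. The spectral gap gives
$$\psi'\le-c\psi+C\psi^3+C\varrho .$$
If $\psi(0)<\varrho$, then $\psi=O(\varrho)$ throughout. The hypotheses of Lemma 4.2 then hold with error $O(\varrho)$. If also $|E(0)|<r_0$, the lemma gives $T\le(C_2-1)|g|^2$, so the restriction on $T$ persists. Finally $|g|'\le-\frac\alpha2|g|$, which gives the required decay.

These initial conditions are open. To meet them, let $v$ be a unit eigenvector of $K$ for $a$, and take the rod of $w_0=w^*+rv$. Then
$$\delta=-arv+O(r^2),\qquad g=a(1-a)rv+O(r^2).$$
So $\psi(0)\to0$ and $E(0)\to0$ as $r\to0$. ∎

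## B Non-Convergence Above the Critical Step Size

Take $w^*=0$, and keep the notation $K,A$. Let $a=k_1<k_2<\cdots$ be the distinct eigenvalues of $K$, the largest being $b$. Put $\alpha_i=k_i+k_i^2$ and $\gamma_i=1-2\alpha_i$. By (2), $b>1$ and $ab>\gamma_i$ for every $i$. We assume
$$k_j\ne1,\qquad k_j^2\ne\gamma_i\qquad\text{for all }i,j. \tag{6}$$
This excludes finitely many values of $\eta$.

With $\rho^2=|\bar w|^2+|\Sigma|$, Taylor expansion gives
$$\bar w'=-A\bar w+O(\rho^2),\qquad\Sigma'=K\bar w\bar w^\top K+K\Pi(\Sigma)K-\Sigma+O(\rho^3). \tag{7}$$
Give the symmetric matrices the inner product $\langle X,Y\rangle_K=\operatorname{tr}(XK^{-1}YK^{-1})$. In this metric, $\phi(X)=\frac12\lambda_{\max}(X)^2$ has gradient $K\Pi(X)K$ at regular $X$.

### B.1 Almost Every Solution Is Regular

**Lemma B.1.** *If $\mathcal U$ is a small neighborhood of $(0,0)$, then from almost every state the solution is regular for as long as it stays in $\mathcal U$. For quadratic $L$, any bounded neighborhood will do.*

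*Proof.* Let $\Phi=mm^\top+nn^\top$. Since $D_\delta m=O(|\delta|)$ and $D_\delta n=\bar K$, every unit vector $u$ satisfies
$$u^\top D_\delta\Phi[u]\,v=\sqrt\lambda\,\big[(u^\top Ku)(v^\top Kv)+(u^\top Kv)^2+O(\rho)\big]>0 .$$
For quadratics the error term vanishes. If $(\lambda_j,u_j)$, $j\geq2$, are the other eigenpairs of a regular $\Sigma$, eigenvector perturbation gives
$$\operatorname{div}_\Sigma\Phi=\frac{v^\top D_\delta\Phi[v]\,v}{2\sqrt\lambda}+\sum_{j\ge2}\frac{\sqrt\lambda\;u_j^\top D_\delta\Phi[u_j]\,v}{\lambda-\lambda_j}>0 .$$
The other contributions to the divergence of (1) are bounded. Up to any time $\tau_*$, the regular flow in $\mathcal U$ is therefore injective with Jacobian at least $e^{-C\tau_*}$.

The non-regular states form a semialgebraic set of codimension two, so its $d$-neighborhood in $\mathcal U$ has volume $O(d^2)$. Let $B$ consist of the states at distance at least $d_0$ from this set that reach it by time $\tau_*$ within $\mathcal U$. The speed is bounded, so for $d<d_0$ each of them first spends time at least $cd$ in the $d$-neighborhood. By Fubini,
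$$cd\operatorname{vol}(B)\le C\tau_*e^{C\tau_*}d^2 .$$
Let $d\to0$, and take a countable union over $d_0$ and $\tau_*$. ∎

### B.2 Perturbed Gradient Ascent

**Lemma B.2.** *Let $\mathcal C$ be a compact set of pairs $(x,\xi)$ of Euclidean vectors, and let $\mathcal E=\{x:(x,0)\in\mathcal C\}$ be its set of rest points. Let $G$ be locally Lipschitz with $G(\mathcal E)$ finite. For every $d>0$ there is $\beta>0$ with the following property. Suppose an absolutely continuous curve satisfies, for almost all large $\tau$ and some $\xi(\tau)$,*
$$(x,\xi)\in\mathcal C,\qquad|x'-\xi|\le1,\qquad G(x)'\ge|\xi|^2-\beta .$$
*Then $\mathcal E\neq\emptyset$, and the curve eventually stays within $d$ of $\mathcal E$.*

*Proof.* The speed is at most some $B$ depending only on $\mathcal C$. By compactness, there is a positive nondecreasing function $\mu$ such that $|\xi|^2\ge\mu(r)$ at distance at least $r$ from $\mathcal E$. Put $\Delta=\mu(d/2)\,d/(4B)$.

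Cover $G(\mathcal E)$ by finitely many open intervals of length less than $\Delta$ with disjoint closures. Choose $d_1<d/2$ so that $G$ maps the $d_1$-neighborhood of $\mathcal E$ into these intervals, and set $\beta=\mu(d_1)/2$.

Outside the intervals, $G(x)'\ge\beta$. Since $G(x)$ is bounded, it eventually stays in the closure of one interval. A later visit to distance $d$ would be followed by time $d/(2B)$ at distance at least $d/2$. This would raise $G$ by at least $\Delta$, a contradiction. ∎

In each application, $\mathcal C$ pairs the points of a compact set with the gradients computed from *every* choice of top eigenvector. This set of pairs is compact.

We also use the inequality of Łojasiewicz (1965). If $G$ is analytic near a compact set on which it equals $G_\infty$, then $|G-G_\infty|^\vartheta\le C|\nabla G|$ nearby, for some $\vartheta\in[\frac12,1)$. In particular, an analytic function has finitely many critical values on a compact set.

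**Lemma B.3.** *Suppose $x'=\nabla G(x)+O(e^{-c_0\tau})$ with $c_0>0$, and $x$ eventually stays in a compact set near which $G$ is analytic. Then $x$ converges.*

*Proof.* Put $J=|\nabla G(x)|+e^{-c_0\tau}$. For large $M$, the bounded function $G(x)-Me^{-2c_0\tau}$ has derivative at least $cJ^2$. Let $G_\infty$ be its limit and $H>0$ its distance below that limit. The Łojasiewicz inequality near the limit set gives $H^\vartheta\le CJ$. Hence $-(H^{1-\vartheta})'\ge cJ\ge c|x'|$, and the curve has finite length. ∎

### B.3 The Limiting Shape

Fix a regular solution that converges to $(0,0)$. Separate its size from its shape:
$$r=|\Sigma|_K^{1/2},\qquad z=\bar w/r,\qquad Y=\Sigma/r^2 .$$
Put $F=Kzz^\top K+K\Pi(Y)K$ and $\mu=\langle F,Y\rangle_K$. For bounded $z$, equation (7) becomes
$$\begin{aligned}r'&=\tfrac12(\mu-1)r+O(r^2),\\ z'&=-Az+\tfrac12(1-\mu)z+O(r),\\ Y'&=F-\mu Y+O(r).\end{aligned} \tag{8}$$
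Let $\hat e$ be a unit eigenvector of $K$ for $b$.

**Lemma B.4.** *The pair $(z,Y)$ converges. At the limit, $Y$ is regular and*
$$F=\mu Y,\qquad Y\hat e=0,\qquad qb>\mu,$$
*where $q=v^\top Kv$ and $v$ is the unit top eigenvector of $Y$.*

*Proof.* **Step 1: A dichotomy.** We claim that either $z\to0$ or $|\Sigma|=O(|\bar w|^2)$.

For large $M$, set $W=M\bar w\bar w^\top$ and $\Xi=(W,\Sigma)$, with norm $|\Xi|^2=|W|^2+|\Sigma|_K^2$. Define the 2-homogeneous function
$$G(W,\Sigma)=\tfrac12|W|^2-\operatorname{tr}(AW^2)+\phi(\Sigma).$$
The coupling term in (7) is $KWK/M$. So $\Xi'=\nabla G(\Xi)-\Xi$, up to an error of size $(C/M+o(1))|\Xi|$, with $C$ independent of $M$. Let $x=\Xi/|\Xi|$, and let $\xi=\nabla G(x)-2G(x)x$ be the gradient on the sphere. Then
$$|x'-\xi|\le C/M+o(1),\qquad G(x)'\ge|\xi|^2-C/M-o(1).$$

The curve lies in the compact set of unit pairs with $W,\Sigma\succeq0$ and $\operatorname{rank}W\le1$, which does not depend on $M$. At a rest point,
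$$W-AW-WA=2G\,W,\qquad K\delta\delta^\top K=2G\,\Sigma .$$
If $W\ne0$, then $2G=\gamma_i$ for some $i$. If $\Sigma\ne0$, the second equation forces $\Sigma$ to have rank one. Then $\delta$ is an eigenvector of $K$, and $2G=k_j^2$ for some $j$. So $G$ takes finitely many values at rest points, and by (6) each rest point has $W=0$ or $\Sigma=0$.

Apply Lemma B.2 with $d=1/4$. For every large $M$, the curve eventually stays near just one of these two families. That is, either $|\Sigma|_K\le M|\bar w|^2$ for all late times, or $M|\bar w|^2\le|\Sigma|_K$ for all late times. If the first alternative holds for no $M$, then $z\to0$. This proves the claim.

**Step 2: The extent dominates.** Suppose $z\to0$. With $G_1(Y)=\phi(Y)/|Y|_K^2$, equation (8) gives
$$Y'=\nabla G_1(Y)+O(|z|^2+r).$$
As in Step 1, the rest points are $k_jvv^\top$ with $Kv=k_jv$ and $|v|=1$. By Lemma B.2, $Y$ approaches those for a single $j$, and $\mu\to k_j^2$. Since $r\to0$, we have $k_j\le1$. By (6), $k_j<1$, so $r$ decays exponentially.

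The component of $z$ in the $i$-th eigenspace satisfies
$$z_i'=\big(\tfrac12(\gamma_i-k_j^2)+o(1)\big)z_i+O(r),$$
with a scalar coefficient whose limit is nonzero by (6). Integrate forward if that limit is negative, and backward from infinity if it is positive. In both cases $z_i$ decays exponentially.

The rest points are regular, so $G_1$ is analytic near them. Lemma B.3 gives $Y\to k_jvv^\top$. Since $k_j<1<b$, the limit has $Y\hat e=0$ and $qb=k_jb>k_j^2=\mu$.

**Step 3: The center drives the extent.** Suppose $|\Sigma|=O(|\bar w|^2)$. Then $\bar w\neq0$ at late times, and $\bar w'=-A\bar w+O(|\bar w|^2)$. So $\bar w$ decays exponentially, and it solves a linear equation $\bar w'=(-A+B(\tau))\bar w$ with exponentially decaying $B$.

For symmetric $A$ and integrable $B$, every nonzero solution of such an equation satisfies $e^{\alpha_i\tau}\bar w\to w_\infty$, for some eigenvalue $\alpha_i$ and corresponding eigenvector $w_\infty\neq0$ (Levinson's theorem; Coddington and Levinson, 1955, Chapter 3). Integrating each component as in Step 2 shows that this convergence is exponential.

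Put $g=Kw_\infty$, so that $Kg=k_ig$. The bounded matrix $X=e^{2\alpha_i\tau}\Sigma$ obeys
$$X'=gg^\top+K\Pi(X)K-\gamma_iX+O(e^{-c\tau}).$$
Up to the error, this is gradient ascent on
$$G_2(X)=\phi(X)+\langle gg^\top,X\rangle_K-\tfrac{\gamma_i}2|X|_K^2 .$$
A rest point $X\succeq0$, with top eigenpair $(\lambda,v)$, satisfies
$$\gamma_iX=gg^\top+\lambda Kvv^\top K,\qquad\text{and hence}\qquad\lambda(\gamma_iv-qKv)=(g\cdot v)g. \tag{9}$$
In particular, $\gamma_i>0$ and $\lambda>0$. If $g\cdot v=0$, then $v$ is an eigenvector of $K$ and $\gamma_i=k_j^2$, contrary to (6). So $g\cdot Kv=k_i\,g\cdot v\ne0$.

The nonzero eigenvalues of $\gamma_iX$ are those of the $2\times2$ Gram matrix of $g$ and $\sqrt\lambda Kv$. Its off-diagonal entry is nonzero, so its eigenvalues are distinct. Every rest point is therefore regular. Thus $G_2$ is analytic near the rest points, and it takes finitely many values on those in any closed ball. By Lemmas B.2 and B.3, $X$ converges to a rest point. Hence $(z,Y)$ converges, with $F=\gamma_iY$ and $\mu=\gamma_i$ at the limit.

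We have $qb\ge ab>\gamma_i$. Also $\gamma_i>0$ gives $k_i<1<b$, so $g\perp\hat e$. Pairing the second identity in (9) with $\hat e$ gives $v\perp\hat e$. The first identity then gives $X\hat e=0$. ∎

### B.4 Proof of Theorem 5.1(b)

Since $\nabla\ell(0)=0$, the quotients $m/r$ and $n/r$ extend smoothly across $r=0$ wherever $Y$ is regular. So does the vector field (8). By Lemma B.4, every regular solution converging to $(0,0)$ converges in these coordinates to an equilibrium $(0,z,Y)$. We show that this equilibrium is linearly unstable.

Perturb $Y$ in the direction
$$E=\hat e(Kv)^\top+(Kv)\hat e^\top .$$
Since $Y\hat e=0$, we have $\langle E,Y\rangle_K=0$, so $E$ is tangent to the sphere. Also $v\perp\hat e$, so $Ev=q\hat e$. To first order, the top eigenvalue $\lambda$ is unchanged and its eigenvector moves by $q\hat e/\lambda$. Therefore
$$D\Pi(Y)[E]=q(\hat ev^\top+v\hat e^\top),\qquad DF[E]=qb\,E,$$
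and $D\mu[E]=(qb+\mu)\langle E,Y\rangle_K=0$. So $(0,0,E)$ is an eigenvector of the linearization of (8), with eigenvalue $qb-\mu>0$.

By the center-stable manifold theorem (Shub, 1987, Theorem III.7), such an equilibrium has a neighborhood in which the points whose forward orbits never leave lie on a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover all such equilibria. Along regular solutions, the time-$N$ maps are local diffeomorphisms, so they pull null sets back to null sets. Taking the union over $N\in\mathbb N$ shows that the initial states of regular converging solutions form a null set.

Lemma B.1 handles the non-regular solutions that stay in $\mathcal U$. For quadratic $L$, exhaust the state space by bounded neighborhoods. ∎

## C Valley Limits

### C.1 Coordinates Near the Valley Floor

Multiplying $f,h$ by $\eta/2$ and rescaling $\sigma$, we may assume $\eta=2$. Then $\ell=L$, $\sigma=\epsilon\tau$, and the edge is $S=1$. Fix a small compact neighborhood $\mathcal N\subset\mathcal M$ of the reference path.

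Let $y=\pi(\bar w)$ be the nearest point of $\mathcal M$, and let $P$ be the normal projection at $y$. Set
$$K_0=\nabla^2f(y),\qquad\zeta=\operatorname{grad}h(y),\qquad u=K_0(\bar w-y)+\epsilon P\nabla h(y).$$
Write $T=\operatorname{tr}\Sigma$ for (1) and $T=|\delta|^2$ for (4). In this appendix $\rho=|u|+\epsilon+T$, so $|\bar w-y|\le C\rho$. For $y\in\mathcal N$ and small $\rho$, Taylor expansion gives
$$m=u+\epsilon\zeta+\tfrac12\nabla^3f(y)[\delta,\delta]+O(\rho^2),\qquad\bar K,\tilde K=K_0+O(\rho). \tag{10}$$
Since $D\pi=I-P+O(\rho)$ and $(I-P)K_0=0$, both flows satisfy
$$y'=-\epsilon\zeta-\tfrac12(I-P)\nabla^3f(y)[\delta,\delta]+O(\rho^2). \tag{11}$$
Moreover, $u'=K_0(\bar w-y)'+O(\rho^2)$. Up to $O(T+\rho^2)$, this equals $-K_0(I+K_0)u$ for (1) and $-K_0u$ for (4). As $u$ is normal,
$$|u|'\le-c|u|+C(T+\rho^2). \tag{12}$$
Below, $\tau_1=C_1\log(1/\epsilon)$ for a large constant $C_1$.

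### C.2 Proof of Theorem 5.2

The path is nonconstant, so we may assume $|\zeta|\ge c$ on $\mathcal N$.

**Step 1: The rod turns into the direction of travel.** Work on $[0,\tau_1]$ while $\rho\le\sqrt\epsilon$. Then $y=y_0+o(1)$, so $S(y)\le S_1$ for a constant $S_1<1$. Hence $T'\le-cT+C\rho^2$. Adding a large multiple of this inequality to (12) gives
$$|u|+T\le C(\epsilon e^{-c\tau}+\epsilon^2). \tag{13}$$
So the restriction on $\rho$ persists.

After time $\tau_1/3$, we have $T=O(\epsilon^2)$, $m=\epsilon\zeta+O(\epsilon^2)$ and $n=K_0\delta+O(\epsilon^2)$. Let $T_\perp=\operatorname{tr}(P\Sigma)$. Since $\delta\delta^\top\preceq\Sigma$ and $P'=O(\epsilon)$,
$$|n|^2\le S_1^2T_\perp+C\epsilon^3,\qquad T_\perp'\le-(1-S_1^2)T_\perp+C\epsilon^3 .$$
After time $2\tau_1/3$, it follows that $|n|^2=O(\epsilon^3)$. Then
$$(\Sigma-\epsilon^2\zeta\zeta^\top)'=-(\Sigma-\epsilon^2\zeta\zeta^\top)+O(\epsilon^3),$$
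and so $\Sigma=\epsilon^2\zeta\zeta^\top+O(\epsilon^3)$ at time $\tau_1$.

**Step 2: The rod stays locked.** From time $\tau_1$, use Lemma 4.2 with
$$a=0,\qquad b=\max_{\mathcal N}S,\qquad\omega\equiv1,\qquad g=\epsilon\zeta(y).$$
Fix $C_2>(1+\sqrt p\,r_0)\max_{\mathcal N}|\zeta|^2$, and work while $y\in\mathcal N$ and $T\le C_2\epsilon^2$. By (12), $u=O(\epsilon^2)$. By (10) and (11), each of $m-g$, $g'$ and $\tilde Kg$ is $O(\epsilon|g|)$. The lemma applies and gives $T<C_2\epsilon^2$.

Thus (13) holds for as long as $y\in\mathcal N$, and
$$y'=-\epsilon\zeta(y)+O(\epsilon e^{-c\tau}+\epsilon^2).$$
Grönwall's inequality gives $|y-y_{\rm GF}(\epsilon\tau)|\le C\epsilon$ for $\tau\le\sigma_*/\epsilon$. In particular, $y$ stays in $\mathcal N$. Finally, $|\bar w-y|\le C\epsilon$. ∎

### C.3 Proof of Theorem 6.1

Choose $\mathcal N$ so that the top eigenvalue is simple on it and
$$|\operatorname{grad}S|^2+(1-S)_+\ge c. \tag{14}$$
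Write $\delta=\sqrt T\,v$ and $q=v^\top\tilde Kv$. Then $v'=\tilde Kv-qv$, and
$$T'=\begin{cases}2(q-1)T&\text{above the floor,}\\ 2(q-1)_+T&\text{on the floor.}\end{cases} \tag{15}$$

Let $\psi$ be the tangent of the acute angle between $v$ and $\hat e(y)$. Both $\tilde K-K_0$ and $\hat e'$ are $O(\rho)$, so the spectral gap gives $\psi'\le-c\psi+C\rho(1+\psi^2)$. Initially $\psi\le C_0$. While $\rho$ is small, $\psi$ therefore stays bounded and
$$\psi'\le-c\psi+C\rho. \tag{16}$$
Steps 1–4 prove (a), and Step 5 proves (b). Note that $\epsilon\le\epsilon\log(1/\epsilon)\le\kappa^2$.

**Step 1: Reduction.** On $[0,\tau_1]$, the bounds $q<1$, $T\le C_0^2\epsilon^2$ and $\rho=O(\epsilon)$ persist by (11), (12) and (15). On this interval $y=y_0+O(\kappa^2)$, and $\psi(\tau_1)=O(\epsilon)$.

Put $\Lambda=\kappa^{3/2}$. From time $\tau_1$, work while $\tau\le\sigma_*/\epsilon$, $y\in\mathcal N$ and $T\le\Lambda$. All integrals in Steps 3 and 4 are over this interval. For a small constant $c_1$, let $Z=|u|+c_1\psi$. By (12) and (16),
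$$Z'\le-cZ+C(T+\epsilon). \tag{17}$$
So $R=Z+T+\epsilon$ stays $O(\Lambda)$. Since $(I-P)\nabla^3f[\hat e,\hat e]=\operatorname{grad}S$, equation (11) gives
$$y'=-\epsilon\zeta-\tfrac12T\operatorname{grad}S+O(\Lambda R). \tag{18}$$

Define $\chi=S(y)-1+M\Lambda Z$. For a large constant $M$, the decay in (17) absorbs the error term $\Lambda Z$ in (18). Hence
$$\chi'\le C\epsilon-\big(\tfrac12|\operatorname{grad}S|^2-C\Lambda\big)T,\qquad q-1=\chi+O(\Lambda). \tag{19}$$
By (14), $\chi'\le C\epsilon-cT$ wherever $\chi\ge-\kappa$.

**Step 2: The bursts are small.** We have $\chi(\tau_1)<0$. On an excursion of $\chi$ above $\kappa$, equations (15) and (19) give $(\log T)'\ge\chi$. Therefore
$$(\chi^2)'\le C\epsilon\chi\le C\epsilon(\log T)' .$$
Since $\delta_{\min}^2\le T\le1$, integration from the start of the excursion gives $\chi^2\le C\kappa^2$. Thus
$$S(y)-1\le\chi\le C\kappa. \tag{20}$$

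Next, $T'\le2(\chi+\kappa)_+T$. For a large constant $C_3$, we have $\chi'\le-c_2T$ whenever $T\ge C_3\epsilon$ and $\chi\ge-\kappa$. So
$$T+\frac{(\chi+\kappa)_+^2}{c_2}$$
is nonincreasing on every excursion of $T$ above $C_3\epsilon$. By (20), $T\le C\kappa^2<\Lambda$, and the restriction on $T$ persists.

**Step 3: Oscillations concentrate at the edge.** By (15), (19) and (20),
$$T'\le-2(1-S)_+T+C\kappa T+C\delta_{\min}^2 .$$
Integrating this inequality and (19) gives
$$\int(1-S)_+T\le C\epsilon+C\kappa\int T,\qquad\int|\operatorname{grad}S|^2\,T\le C+C\Lambda\int T .$$
Add the two bounds and use (14). For small $\kappa$, this gives $\int T\le C$. With (17), we conclude that
$$\int R\le C,\qquad\int(1-S)_+T\le C\kappa. \tag{21}$$

**Step 4: Comparison.** Let $\bar y(\tau)=y_{\rm CF}(\epsilon\tau)$ and $D=y-\bar y$. Taylor expansion of $S\circ\pi$ gives
$$D\cdot\operatorname{grad}S=S(y)-S(\bar y)+O(|D|^2),$$
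with the gradient taken at either point. By (3) and (18),
$$\tfrac12(|D|^2)'\le C(\epsilon+T)|D|^2+\big(\epsilon\nu-\tfrac12T\big)\big(S(y)-S(\bar y)\big)+C\Lambda R .$$
We have $S(\bar y)\le1$, with equality wherever $\nu>0$. By (20), the middle term is at most $C\epsilon\kappa+\frac12(1-S(y))_+T$.

Grönwall's inequality and (21) now give $|D|^2\le C\kappa$, so $y$ stays in $\mathcal N$. Both $|\bar w-y|$ and $\|\nabla^2L(\bar w)-K_0\|$ are $O(\Lambda)$. Together with (20), this proves (a).

**Step 5: The lower bound.** Now let $\kappa$ be arbitrary. Gradient flow agrees with $y_{\rm CF}$ up to $\sigma_1$. The function $\theta(\sigma)=S(y_{\rm GF}(\sigma))-1$ is negative before $\sigma_1$ and has a simple zero there. Choose $d_0\in(0,\sigma_*-\sigma_1)$ so small that $y_{\rm GF}$ stays in the interior of $\mathcal N$ up to time $\sigma_1+d_0$, and
$$\int_0^\sigma\theta\le-c\sigma\quad(0\le\sigma\le\sigma_1+d_0),\qquad\theta(\sigma_1+d)\ge cd\quad(0\le d\le d_0).$$

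Take $d=c_3\min\{\kappa,1\}$ with $c_3\le d_0$ small. Work while $\epsilon\tau\le\sigma_1+d$ and $T\le\epsilon^{3/2}$. By (11), (12) and Grönwall's inequality, $\rho=O(\epsilon)$ and $y=y_{\rm GF}(\epsilon\tau)+O(\sqrt\epsilon)$. Hence
$$q-1\le\theta(\epsilon\tau)+C\sqrt\epsilon .$$
If the floor has not yet been touched, integrating (15) gives $T\le T(0)\le C_0^2\epsilon^2$. Otherwise, integrate from the last contact with the floor:
$$\log\frac T{\delta_{\min}^2}\le\frac2\epsilon\int_0^{\sigma_1+d}(\theta+C\sqrt\epsilon)_+\,d\sigma\le C\Big(\frac{d^2}\epsilon+1\Big)\le\frac14\log\frac1{\delta_{\min}}+C .$$
In both cases $T\le C\epsilon^{7/4}$, so the restriction on $T$ persists until slow time $\sigma_1+d$.

At that time, the sharpness at the center is at least $1+cd-C\sqrt\epsilon$. Since $d/\sqrt\epsilon\to\infty$ uniformly in $\delta_{\min}\le\epsilon$, this proves (b).

Finally, uniform convergence to $y_{\rm CF}$ forces the overshoot to vanish, by continuity of the Hessian. By (b), this requires $\kappa\to0$. Part (a) gives the converse. ∎
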